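# How Small Can the Manifold Regularizer Be? Optimal Pairing and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularizer of manifold regularized GANs (MR-GANs) pairs each real sample with a generated one, and penalizes the variation of the resulting displacements along a neighborhood graph. We ask how small it becomes under the best pairing. For $m$ uniform samples in a $d$-dimensional cube, with mean degree proportional to $k$, the answer has a phase transition. For fixed $k$, the normalized regularizer of a perfect generator vanishes if and only if the graph does not percolate. Below the threshold it decays as $\exp(-(c+o(1))\sqrt{\log m})$, and we identify $c$. In that phase it also vanishes for severely collapsed generators. When $k\to\infty$, however slowly, it is asymptotic to $(\log k)/(\pi k)$ for $d=2$ and has order $k^{-2/d}$ for $d\ge3$. These are the classical optimal matching rates with the sample size replaced by the neighborhood size. As a consequence, the optimally paired regularizer identifies the data distribution up to translation when the degree diverges, and fails to do so at every constant degree.

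## 1. Introduction

Generative adversarial networks (GANs) are hard to train, and many regularizers have been designed to help. Li et al. [1] proposed a geometric one. Given real samples $x_i$, generated samples $y_i$, an embedding $\psi$, and affinities $w_{ij}$ between the real samples, MR-GAN adds the term

$$\frac1{m^2}\sum_{i,j=1}^m w_{ij}\,|\psi(y_i)-\psi(x_i)-\psi(y_j)+\psi(x_j)|^2 \tag{1}$$

to the loss. This term is small when neighboring real samples are displaced by nearly the same vector.

The value of (1) depends on which generated sample receives which index, and two independent batches come with no preferred correspondence. It is therefore natural to minimize (1) over all pairings. This raises two questions: *a)* how small is the minimum when the generator is perfect, and *b)* does a small minimum certify that the generator is correct?

The minimization is a quadratic assignment problem. Unlike in optimal transport, distance traveled costs nothing, so a connected component of the graph may move anywhere in search of a copy of itself. We answer both questions for uniform data on a cube.

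### 1.1. Related Work

Graph penalties on displacements were used in optimal transport by Ferradans et al. [2], and related Laplacian penalties appear in [3]. A recent analysis of a Laplacian penalty on the coupling matrix is [4]. We know of no earlier determination of the minimum of (1) for random samples. The generalization bound in [1] concerns a fixed pairing.

Much more is known when the cost is the displacement itself. The optimal mean squared displacement between two uniform samples has order $(\log m)/m$ for $d=2$ and $m^{-2/d}$ for $d\ge3$ [5, 6]. The planar constant was predicted by Caracciolo et al. [7] and proved by Ambrosio, Stra and Trevisan [8]. Later work treats other domains, exponents and boundary conditions [9, 10, 11]. For $d\ge3$ these results quickly give our upper bound on dense graphs. For $d=2$ they give only $O((\log m)/k)$.

The closest work to our planar result is by Goldman and Huesmann [12]. They show that the averaged displacement of the ordinary optimal coupling behaves like a log-correlated field, which suggests the order $(\log k)/k$ for that coupling. Our lower bound must hold for every pairing, including those that move points a long way.

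Benjamini, Braverman, Tzalik and Zakharov [13] study a worst-case relative of our problem. They show that the least bi-Lipschitz distortion between two uniform samples in $[0,1]$ is $m^{2/3}$ up to logarithms. Their cost is driven by the closest pairs of points, whereas ours is an average governed by connectivity.

Our proofs borrow grid rounding from [14], recursive splitting from [5], greedy dyadic matching from [15], and Poisson-equation test functions from [7, 8, 9].

### 1.2. Contribution

- For every noncritical constant degree, we determine the expected minimum up to a constant factor, by a formula in the percolation cluster size.
- We prove that the minimum vanishes exactly when there is no percolation. This includes the critical degree.
- For diverging degree, we find the order in all dimensions $d\ge2$ and the exact constant for $d=2$. The graph need not be connected.
- We show that the minimum is a consistent discrepancy, modulo translations, for diverging degree and for no constant degree.

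## 2. Preliminaries

### 2.1. Percolation

Take a Poisson process of intensity $k$ in $\mathbb R^d$, add the origin, and join points at distance at most $1$. Let $S$ be the size of the component of the origin. Put $\theta(k)=\mathbb P(S=\infty)$ and $k_c=\inf\{k:\theta(k)>0\}$. Then $0<k_c<\infty$ for $d\ge2$, and $k_c=\infty$ for $d=1$. We write "whp" for "with probability tending to one".

**(P1)** For $k<k_c$ there is $\zeta(k)\in(0,\infty)$ such that $\mathbb P(S=K)=e^{-(\zeta(k)+o(1))K}$ as $K\to\infty$ [16, Section 10.1]. For $d=1$, explicitly, $\mathbb P(S=K)=Ke^{-2k}(1-e^{-k})^{K-1}$.

**(P2)** Let $d\ge2$ and $\eta>0$. There are $p<1$ and $c>0$ such that, in bond percolation with parameter $p$ on a box of odd side $n\to\infty$, whp the largest cluster has at least $(1-\eta)n^d$ vertices [17, Section 7.4], and its simple random walk has spectral gap at least $c/n^2$ [18, 19].

### 2.2. Optimal Matching

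For two independent uniform samples of size $n$ in $[0,1]^d$, let $M_p(n)=\mathbb E\min_\sigma\frac1n\sum_i|y_{\sigma(i)}-x_i|^p$.

**(M1)** For $d=2$, $M_2(n)\sim(\log n)/(2\pi n)$ [8].

**(M2)** For $d\ge3$, $M_4(n)\le Cn^{-4/d}$ [6].

## 3. The Optimally Paired Regularizer

### 3.1. Normalization

We take $\psi$ to be the identity, one of the choices in [1], and use the truncated heat kernel with radius $h$:

$$w_{ij}=w\Big(\frac{x_i-x_j}h\Big),\qquad w(z)=e^{-\gamma|z|^2}\mathbf 1\{|z|\le1\},\qquad \bar w=\int w .$$

Here $\gamma\ge0$ is fixed. The mean degree of the graph is proportional to $k=mh^d$. For a permutation $\sigma$, define

$$R(\sigma)=\frac1{\bar w\,m^2h^{d+2}}\sum_{i,j}w_{ij}\,|y_{\sigma(i)}-x_i-y_{\sigma(j)}+x_j|^2 .$$

With this normalization, a smooth displacement field costs a constant multiple of its Dirichlet integral, which is the quantity that (1) is meant to approximate.

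### 3.2. Choosing the Pairing

Suppose that the $y_j$ have law $\nu$ and are independent of the $x_i$, and that we pair by index. Expanding the square shows that, as $h\to0$, the expectation of $R(\mathrm{id})$ is $(2+o(1))h^{-2}\operatorname{tr}\operatorname{Cov}(\nu)$ plus a term that does not depend on $\nu$. This is minimized by a point mass. To compare the geometry of the two samples, we use instead

$$R_m(\nu)=\min_\sigma R(\sigma).$$

Translating $\nu$ does not change the law of $R_m(\nu)$.

## 4. Theoretical Analysis

All proofs are in the supplementary material.

### 4.1. Assumptions

**Assumption 1.** The $x_i$ have the uniform law $\mu$ on $[0,1]^d$, the $y_j$ have a law $\nu$ on $\mathbb R^d$, and all $2m$ samples are independent.

**Assumption 2.** As $m\to\infty$, we have $h\to0$, and $k=mh^d$ is either a positive constant or tends to infinity.

### 4.2. Analytical Results

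**Constant Degree.** A component with $K$ points has a shape with $d(K-1)$ parameters, and it can try about $m$ locations. It should therefore find a copy of itself up to squared error

$$\phi(K)=m^{-2/(d(K-1))},\qquad \phi(1)=0,\quad\phi(\infty)=1 .$$

The first theorem shows that, on average, the components can achieve this simultaneously.

**Theorem 1.** *Let $d\ge1$, let $k$ be constant, and put $\Phi_m=\mathbb E\,\phi(S)$. For large $m$ we have $\mathbb ER_m(\mu)\ge c\,\Phi_m$. If $k\ne k_c$, we also have $\mathbb ER_m(\mu)\le C\,\Phi_m$. The constants $c,C>0$ depend only on $d,k,\gamma$. In particular, $\mathbb ER_m(\mu)=\Theta(1)$ for $k>k_c$, and for $k<k_c$,*

$$\mathbb ER_m(\mu)=\exp\Big(-(1+o(1))\sqrt{\tfrac{8\zeta(k)}d\log m}\Big).$$

**The Threshold and Mode Collapse.** Cut the cube into finitely many axis-parallel boxes and translate each one, with overlaps allowed. We call the resulting image of $\mu$ a *collage*. Examples are $\mu$ itself and the uniform law on $[0,1/N]^d$, for any positive integer $N$.

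**Theorem 2.** *Let $d\ge1$ and let $k$ be constant. If $\theta(k)=0$, then $R_m(\nu)\to0$ in probability for every collage $\nu$. If $\theta(k)>0$, then $R_m(\mu)$ does not tend to $0$ in probability.*

Thus, whenever a constant degree lets the perfect generator reach zero, it also lets generators with arbitrarily small support reach zero.

**Diverging Degree.** Above the threshold, the degree controls the size of the minimum.

**Theorem 3.** *Let $k\to\infty$. If $d\ge3$, then $\mathbb ER_m(\mu)=\Theta(k^{-2/d})$. If $d=2$, then*

$$\frac{k}{\log k}\,R_m(\mu)\longrightarrow\frac1\pi\qquad\text{in }L^1 .$$

By (M1), the planar value is asymptotically twice the ordinary matching cost of $k$ points, however much larger $m$ is than $k$.

**Consistency.** Call the regularizer *consistent* if $R_m(\nu)\to0$ in probability exactly when $\nu$ is a translate of $\mu$.

**Theorem 4.** *Let $d\ge2$. The regularizer is consistent if and only if $k\to\infty$. In that case, for each $\nu$ that is not a translate of $\mu$, there is $c>0$ such that $R_m(\nu)\ge c$ whp.*

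Connectivity of the graph needs $k$ of order at least $\log m$, so consistency holds far below the connectivity threshold.

## 5. Conclusion

We determined how small the MR-GAN regularizer can be made by pairing. Percolation decides whether it vanishes at constant degree, and at diverging degree it has the order of the matching cost of one neighborhood. We have not determined the exact rate at $k=k_c$ or the leading constant for $d\ge3$. The results concern flat, uniform data and the exact minimum. Curved manifolds, efficient algorithms for finding the pairing, and the effect on training remain to be studied.

# Supplementary Material

## A. Conventions and Two Lemmas

Multiply all coordinates by $L=m^{1/d}$. The real samples then have unit density in $Q=[0,L]^d$, and the graph has radius $r=k^{1/d}$. With $u_i=y_{\sigma(i)}-x_i$, put

$$\mathcal E(\sigma)=\sum_{i,j}w_{ij}|u_i-u_j|^2=\bar w\,mk\,r^2R(\sigma),\qquad \mathcal E^*=\min_\sigma\mathcal E(\sigma).$$

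Let $S_i$ be the size of the component of $i$, and let $D_i$ be one plus its degree. Writing $\|\cdot\|_p$ for the $L^p$ norm of a random variable, we have $\|D_i\|_p\le C_p(1+k)$. Unless stated otherwise, $\nu=\mu$ and $m$ is large. We use three standard facts.

**(F1)** For constant $k$ and $K\le2\log m$, the laws of $\min(S_1,K)$ and $\min(S,K)$ are within $m^{-1/(2d)}$ in total variation. Indeed, both depend only on a ball of radius $rK$. The ball around $x_1$ leaves $Q$ with probability $O(K/L)$, and otherwise the binomial and Poisson configurations in it differ by $O(K^d/m)$ in total variation.

**(F2)** For fixed $\epsilon>0$, a uniform sample can be coupled whp between nested Poisson processes $P^-\subset P^+$ of intensities $1\mp\epsilon$. Also, a unit Poisson process has exactly $m$ points in $Q$ with probability at least $c/\sqrt m$, and on that event these points form a uniform sample.

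**(F3)** Let $p\ge2$. Consider $n$ centered variables indexed by lattice cells, with bounded range of dependence and $L^p$ norms at most $A$. Their sum has $L^p$ norm at most $C_pA\sqrt n$. To see this, split them into boundedly many independent families and apply the Marcinkiewicz–Zygmund inequality.

**Lemma 1.** *Fix the $x_i$ and a tree $T$ on $K\ge2$ of the indices. Let $\mathcal E_T=\min_\sigma\sum_{ij\in T}|u_i-u_j|^2$ and $c_1=d/(32\pi e)$. Then $\mathbb P\big(\mathcal E_T\le c_1(K-1)\phi(K)\big)\le1/4$.*

*Proof.* There are at most $m^K$ ways to assign partners to the vertices of $T$. Fix one, and condition on the partner of a root. The map from the other partners to $(u_i-u_j)_{ij\in T}$ preserves volume in $\mathbb R^N$, where $N=d(K-1)$. So this vector has density at most $m^{-(K-1)}$. A ball of squared radius $t$ in $\mathbb R^N$ has volume at most $(2\pi et/N)^{N/2}$. The union bound gives $m\,(\phi(K)/16)^{N/2}=4^{-N}$. ∎

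**Lemma 2.** *If $d\ge3$, or if $d=2$ and $k$ is constant, then $\mathbb E\mathcal E^*\le Cm(1+k)$. If $d=2$ and $k\to\infty$, then $\mathbb E\mathcal E^*\le(1+o(1))\,\bar w\,mk\,(\log k)/\pi$.*

*Proof.* For $d\ge3$, use $\mathcal E\le4\sum_iD_i|u_i|^2$, the Cauchy–Schwarz inequality and (M2). Now let $d=2$.

*Splitting.* Build a binary tree for each sample, starting from the rectangle $Q$ and alternating between the coordinates. At a node with $n$ points, sort them in the current coordinate and put $j=\lfloor n/2\rfloor$. The lower child receives the first $j$ points and the part of the rectangle below point $j+1$. The upper child receives the other points and the part above point $j$. The two rectangles overlap slightly.

By the standard properties of order statistics, the points of a node form a uniform sample of its rectangle, given that rectangle and those of its ancestors. A child with $n'$ points has the split side multiplied by $\beta\sim\mathrm{Beta}(n'+1,n-n')$. These factors are independent along any fixed path, and

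$$\|2\beta-1\|_p\le C_pn^{-1/2},\qquad \mathbb E\beta^{-1}=n/n'\le2+1/n'.$$

Put $s_t=L2^{-t/2}$, so that a node of depth $t$ has $\lfloor s_t^2\rfloor$ or $\lceil s_t^2\rceil$ points. Stop at an even depth $J$ with $\ell:=s_J\ge2$. Expanding the product along a path to depth $t$ gives $\|\prod2\beta-1\|_p\le C_p/s_t$. Hence each side at depth $t$ is within $O(1)$, in every $L^p$, of the value it would have if all factors were $1/2$. Its reciprocal has mean at most $C/s_t$.

*The pairing.* Corresponding leaves of the two trees have equally many points. Rescale both rectangles to $[0,\ell]^2$ and use the optimal quadratic matching. Let $v_i$ be the displacement in these rescaled coordinates, minus its average over the leaf. If the $x$-rectangle has a side longer than $2\ell$, put $v_i=0$ on that leaf instead. Then $|v_i|\le3\ell$, and the $v_i$ sum to zero on each leaf. Write $u_i=v_i+a_i$.

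*The coarse part.* Let $b_t(i)$ be the vector between the lower left corners of the two depth-$t$ rectangles associated with $i$. The leaf containing index $1$ is independent of the unlabeled samples, so the bounds above apply along its path. They give $\|b_{t+1}(1)-b_t(1)\|_8\le C$.

We also have $\|a_1-b_J(1)\|_8\le C$. Indeed, the rescaling error is bounded by the deviations of the sides from $\ell$. The leaf average is a difference of two means of about $\ell^2$ independent uniform points of $[0,\ell]^2$. On an exceptional leaf, $\ell$ is itself at most the deviation of a side.

Suppose that a neighbor of $1$ last shares a node with $1$ at depth $t<J$. Then $x_1$ is within $r$ of the cut face of its depth-$(t+1)$ rectangle. Call the latter event $I_t$, so that $\mathbb P(I_t)\le Cr/s_t$, and let $I_J$ be the sure event. Compare $a_i$ and $a_j$ with the vector $b_t$ of their last common node. By Hölder's inequality,

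$$\mathbb E\sum_{i,j}w_{ij}|a_i-a_j|^2\le4m\sum_{t\le J}\|D_1\|_4\,\mathbb P(I_t)^{1/2}\,\|a_1-b_t(1)\|_8^2\le Cm(1+k)\sqrt{1+r/\ell}, \tag{2}$$

because $\sum_{t\le J}2^{-(J-t)/4}(J-t+1)^2\le C$. For constant $k$, choose $\ell\in[2,4)$. The $v_i$ are then bounded, and the claim follows.

*The fine part.* For $k\to\infty$, fix a small $\eta>0$ and choose $\ell\in[\eta r/2,\eta r]$. Let $\omega(z)=\sup_{|z'|\le3\eta}|w(z+z')-w(z)|$, so that $\int\omega\le C\eta$, and put $\omega_{ij}=\omega((x_i-x_j)/r)$. Leaves on which $v$ is nonzero have diameter at most $3\eta r$, and $v$ sums to zero on them. Therefore

$$\Big|\sum_{i,j}w_{ij}\,v_i\cdot v_j\Big|\le\sum_{i,j}\omega_{ij}|v_i||v_j|\le\sum_{i,j}\omega_{ij}|v_i|^2,$$

and consequently

$$\sum_{i,j}w_{ij}|v_i-v_j|^2\le2\sum_i|v_i|^2\sum_j(w_{ij}+\omega_{ij}).$$

The inner sum exceeds $(\bar w+C\eta)k$ with probability at most $e^{-c_\eta k}$. This event contributes $o(m)$, since $|v_i|\le3\ell$. By (M1), $\mathbb E\sum_i|v_i|^2\le(1+o(1))\,m(\log k)/(2\pi)$. The bound (2) is of smaller order than $mk\log k$. Apply Minkowski's inequality and let $\eta\to0$. ∎

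## B. Proof of Theorem 1

Put $\tau=\sqrt{\log m}$. A chain of small occupied cubes shows that $\mathbb P(S\ge K)\ge e^{-CK}$. Taking $K=\lceil\tau\rceil+1$ gives $\Phi_m\ge e^{-c_0\tau}$ for some $c_0>0$. Since $e^{-2/d}\le\phi(K)\le1$ for $K\ge\log m+1$, fact (F1) yields

$$c\,\Phi_m\le\mathbb E\phi(S_1)\le C\,\Phi_m. \tag{3}$$

**Lower bound.** Apply Lemma 1 to a spanning tree of each component of size $K\ge2$, and give that component weight $(K-1)\phi(K)$. By Markov's inequality, with probability at least $1/2$ the components for which the event in Lemma 1 occurs carry at most half of the total weight. Thus

$$\mathbb P\Big(\mathcal E^*\ge c\sum_i\phi(S_i)\ \Big|\ x_1,\dots,x_m\Big)\ge\frac12. \tag{4}$$

Together with (3), this proves the lower bound.

**Upper bound.** For $k>k_c$ we have $\Phi_m\ge\theta(k)>0$, and Lemma 2 suffices. Let $k<k_c$. We will match components of similar shape and place the remainder in a reserved region. Isolated points accept any partner at no cost, so it is enough to assign distinct partners to the non-isolated points.

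Set $\varepsilon=e^{-2c_0\tau}$, $K_0=\lfloor2\tau/(dc_0)\rfloor$ and $\tilde\phi(K)=\phi(\max(K,K_0))$. Then $\phi(K_0)\le\Phi_m$, and $\tilde\phi(K+1)\le C\tilde\phi(K)$ for all $K$. By (P1) and (F1), we can choose $K_1$ with $K_0\le K_1\le C\tau$ and $\mathbb P(S_1>K_1)\le\varepsilon^3$.

*Step 1: weighting by the degree.* We claim that

$$\mathbb E[D_1\tilde\phi(S_1)]\le C\Phi_m. \tag{5}$$

Call a neighbor $j$ of $1$ *pivotal* if deleting it disconnects some other vertex from $1$. Such a $j$ has a neighbor $j'$ that becomes disconnected, and $j'$ is not adjacent to $1$. For distinct pivotal $j$ and $l$, we have $|x_{j'}-x_{l'}|>r$, since otherwise the route $j',l',l,1$ would avoid $j$. All these points lie within $2r$ of $x_1$, so there are at most $5^d$ pivotal neighbors.

For any other neighbor $j$, we have $S_1=S_1^{(j)}+1$, where $S_1^{(j)}\le S_1$ is the component size after deleting $j$. Given the other points, $j$ is a neighbor of $1$ with probability at most $C/m$. Summing over $j$ gives $\mathbb E[D_1\tilde\phi(S_1)]\le C\,\mathbb E\tilde\phi(S_1)$, and (3) gives (5).

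*Step 2: shapes.* For $2\le K\le K_1$, let $\delta_K=\Gamma\tilde\phi(K)^{1/2}$, where $\Gamma$ is a large constant. These numbers tend to zero uniformly. Given a component of size $K$, translate its lexicographically first point to the origin and round its points to $\delta_K\mathbb Z^d$. Call the resulting multiset its *type*.

Each type can be described by a rooted plane tree on $K$ vertices, with a lattice vector of length at most $r+\sqrt d\,\delta_K$ on each edge. There are at most $4^{K-1}$ such trees, and hence at most $(C_0\delta_K^{-d})^{K-1}$ types of size $K$. For $K\ge K_0$ this bound equals $m(C_0\Gamma^{-d})^{K-1}$. For $K<K_0$ it is at most its value at $K_0$. So for $\Gamma$ large enough there are at most $m\varepsilon^6$ types in total.

*Step 3: matching by type.* Reserve a cube $H\subset Q$ of volume $\varepsilon m$. Let $N_s$ be the number of $x$-components of type $s$ with no point in $H$. Define $N_s'$ in the same way from the radius-$r$ graph of the $y$-sample.

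A point is adjacent to at most $3^d$ components of the graph on the other points. Moving one point therefore changes boundedly many components, and the Efron–Stein inequality gives $\sum_s\operatorname{Var}N_s\le Cm$. The vectors $N$ and $N'$ are independent with the same law, so

$$\mathbb E\sum_s|N_s-N_s'|\le C\sqrt{m\cdot\#\{\text{types}\}}\le Cm\varepsilon^3. \tag{6}$$

For each $s$, match $\min(N_s,N_s')$ components, pairing points that have equal rounded positions. On their edges, $|u_i-u_j|\le2\sqrt d\,\delta_{S_i}$. By (5), the expected cost is at most $Cm\Phi_m$.

*Step 4: room for the remainder.* An unassigned non-isolated point outside $H$ lies in a component larger than $K_1$, or in a surplus component, or within $rK_1$ of $H$. The expected number of such points is at most $CK_1(m\varepsilon^3+m^{1-1/d})\le m\varepsilon^2$.

All $y$-points in $H$ are still free. Their number, minus the number of non-isolated $x$-points in $H$, has mean at least $c\varepsilon m$, because a point is isolated with probability bounded below. Its variance is at most $Cm$ by Efron–Stein. By the Markov and Chebyshev inequalities, with probability at least $1-C\varepsilon$ the cube $H$ contains enough partners for all unassigned non-isolated points.

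*Step 5: cost of the remainder.* Divide each of $H$ and $Q$ into equal cubes of side between $\log^2m$ and $2\log^2m$. Outside an event of probability $O(m^{-10})$, every one of these cubes contains a $y$-point, and every $x$-component has at most $\log^2m$ points. The second assertion follows from (P1) and (F2). The exceptional event is negligible, since $\mathcal E\le Cm^2L^2$ always.

List the $y$-points of $H$ along a path through adjacent cubes, so that consecutive points are within $C\log^2m$. Send each remaining component to a block of consecutive points. Each edge then has $|u_i-u_j|\le C\log^4m$, so the cost is at most $C\log^{10}m$ per point. If $H$ has too few points, discard Step 3 and apply this procedure to all components, using the $y$-points of $Q$. Altogether,

$$\mathbb E\mathcal E^*\le Cm\Phi_m+C\varepsilon m\log^{10}m\le C'm\Phi_m .$$

**The rate.** By (P1), the term of $\Phi_m$ with $S=K$ is $\exp\big(-(\zeta+o(1))K-\frac{2\tau^2}{d(K-1)}\big)$. Terms with $K/\tau$ very small or very large are negligible. Among the remaining $O(\tau)$ terms, the largest occurs at $K\sim\tau\sqrt{2/(d\zeta)}$ and equals $\exp(-(1+o(1))\tau\sqrt{8\zeta/d})$. ∎

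## C. Proof of Theorem 2

Suppose that $\theta(k)>0$. By (3), the variable $\frac1m\sum_i\phi(S_i)\in[0,1]$ has mean bounded away from zero. It therefore exceeds a positive constant with probability bounded away from zero, and (4) proves the claim.

The case $\theta(k)=0$ may include $k=k_c$, where (P1) is not available. We use the following lemma instead. Put $q_K=\mathbb P(S>K)$.

**Lemma 3.** *Fix $K$. Let $A'\subset A\subset Q$ be the $L$-dilates of fixed boxes with $q_K|A|<|A'|$, and let $F:A\to A'$ be the increasing coordinatewise affine bijection. Let $y'$ be an independent uniform sample of size $m$. On an event $\Omega$ of probability tending to one, there is an injection $\iota$ from $Z=\{i:x_i\in A,\ S_i>K\}$ to $\{j:y_j'\in A'\}$ such that*

$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i\in Z}\Delta_i^4\Big]\le C|A|,\qquad\Delta_i=|y'_{\iota(i)}-F(x_i)| .$$

*The constant depends only on $d,k,K$ and the ratios between the side lengths of the two boxes.*

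*Proof.* By (F2), we may enlarge the $x$-sample to $P^+$, extended to all of $\mathbb R^d$, and shrink $y'$ to an independent $P^-$. Let $Z^+$ be the set of points of $P^+$ in components larger than $K$. This is a local condition. So for small $\epsilon$, the intensity of $Z^+$ is less than $(1-\epsilon)|A'|/|A|$.

Subdivide $A$ dyadically down to cells of volume in $[1,2^d)$. Work from fine to coarse. In each cell $U$, match as many remaining points of $Z^+\cap U$ as possible to remaining points of $P^-\cap F(U)$. The number left over is the positive part of $\Xi=Z^+(U)-P^-(F(U))$. We have $\mathbb E\Xi\le-c|U|$, so (F3) with $p=10$ gives $\mathbb E\Xi_+\le C|U|^{-4}$.

Taking $U=A$ shows that whp every point is matched. A point matched in $U$ has $\Delta_i\le C|U|^{1/d}$. Summing over the dyadic cell volumes $V$ bounds the expectation by $C|A|\sum_VV^{-5+4/d}\le C'|A|$. ∎

Since $F$ is a contraction, an edge with both ends assigned by Lemma 3 satisfies $|u_i-u_j|\le2r+\Delta_i+\Delta_j$.

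Now let $\theta(k)=0$. Write $y_j=\Pi(y_j')$, where $y'$ is uniform and $\Pi$ translates each piece of the collage. If all partners of a component come from one piece, its cost is the same for $y$ and for $y'$.

Since $q_1<1$, we can fix $\alpha>0$ with $q_1(1+\alpha)<1-2\alpha$. For small $\varepsilon>0$, take concentric cubes $H\subset H^+$ inside one piece, with volumes $\varepsilon m$ and $(1+\alpha)\varepsilon m$. Slice $H$ into slabs $H_1,H_2,H_3$ with volume fractions $\alpha,1-2\alpha,\alpha$. Since $q_K\to0$, we can choose $K'$ with $q_{K'}<\alpha\varepsilon$. Fix $K\ge K'$ and $\delta>0$, and assign partners as follows.

1. For components larger than $K$, use the restriction of the injection that Lemma 3 gives for $(Q,H_1,K')$. The cost is at most $C\sum_{S_i>K}D_i(1+\Delta_i^2)$. By Hölder's inequality and (F1), its mean on $\Omega$ is at most $C_\varepsilon m(q_K+o(1))^{1/4}$, where $C_\varepsilon$ does not depend on $K$.

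2. Components of size $2,\dots,K$ with a point in $H$ lie in $H^+$. For these, use Lemma 3 with $(H^+,H_2,1)$. The mean cost on the corresponding event $\Omega$ is at most $C\varepsilon m$, where $C$ does not depend on $\varepsilon$ or $K$.

3. In both $x$ and $y'$, take the components of size $2,\dots,K$ that avoid $H$ and lie in a single piece. Match them by type, using mesh $\delta$. The mean cost is at most $C\delta^2m$. There are boundedly many types, so the argument for (6) leaves $O(\sqrt m)$ surplus components on average.

4. What remains is this surplus, together with components of size at most $K$ that cross between pieces. Their expected number is $o(m)$. Whp, $H_3$ contains order $m$ disjoint unit cubes that each hold at least $K$ points of $y'$. Give each remaining component one such cube, at bounded cost.

Isolated points take the unused partners. Thus whp $\mathcal E^*/m$ is bounded by a variable of mean at most $C_\varepsilon q_K^{1/4}+C\varepsilon+C\delta^2+o(1)$. Let $m\to\infty$, then $K\to\infty$, and finally $\varepsilon,\delta\to0$. ∎

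## D. Proof of Theorem 3

Lemma 2 gives the upper bounds in expectation. For the lower bounds, fix $0<\eta<1/(10d)$. Divide $Q$ into $n^d$ cubes of side $\ell\in[\eta r/2,\eta r]$, with $n$ odd. Both $n$ and $\ell$ tend to infinity. Write $B\sim B'$ if two cubes share a face. Points in equal or adjacent cubes are neighbors in the graph.

Let $N_B$ be the number of $x$-points in $B$, let $\bar u_B$ be the mean of their displacements, and put $V_B=\sum_{x_i\in B}|u_i-\bar u_B|^2$. Then

$$\sum_{x_i\in B,\ x_j\in B'}|u_i-u_j|^2=N_{B'}V_B+N_BV_{B'}+N_BN_{B'}|\bar u_B-\bar u_{B'}|^2. \tag{7}$$

**Lemma 4.** *Whp there is a connected set $\mathcal G$ of at least $(1-\eta)n^d$ cubes, chosen independently of the $y$-sample, such that $|N_B-\ell^d|\le\eta\ell^d$ for all $B\in\mathcal G$, and for all vectors $(z_B)$,*

$$\min_a\sum_{B\in\mathcal G}|z_B-a|^2\le C_\eta n^2\sum_{B\sim B'\text{ in }\mathcal G}|z_B-z_{B'}|^2 .$$

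*Proof.* Use (F2) with $\epsilon=\eta/2$. Call $B$ *safe* if $P^-(B)\ge(1-\eta)\ell^d$ and $P^+(B)\le(1+\eta)\ell^d$. The cubes are safe independently, each with probability tending to one.

Take $p$ from (P2), and realize bond percolation by opening each half-edge independently with probability $\sqrt p$. The sites that have an open half-edge are independent, with a fixed probability less than one. They can therefore be coupled to lie inside the safe set. Let $\mathcal G$ be the largest open cluster. The inequality is its spectral gap bound. ∎

**Dimensions $d\ge3$.** In each cube of $\mathcal G$, choose one $x$-point uniformly as a hub and join it to the other points of that cube. Join the hubs along a spanning tree of $\mathcal G$. This gives a random subtree $T$ of the graph, independent of the $y$-sample, with at least $m/2$ vertices. Each edge belongs to $T$ with probability at most $C/k$. Averaging over the hubs and using Lemma 1, we obtain $\mathbb E\mathcal E^*\ge ck\,\mathbb E\mathcal E_T\ge c'km$, as required.

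**Dimension $d=2$.** We first show that one square is expensive, even if it may leave partners unused and send points to arbitrary locations outside.

**Lemma 5.** *Let $X,Y$ be independent unit Poisson processes on $B=[0,\ell]^2$, and fix $M$. For large $\ell$, with probability at least $1-\ell^{-M}$, every injection $\iota:X\to Y\cup(\mathbb R^2\setminus B)$ satisfies*

$$\sum_{x\in X}|\iota(x)-x|^2\ge(1-8\eta)\,\pi^{-1}\ell^2\log\ell .$$

*Proof.* Let $g\le0$ be smooth and supported in $B$, with Hessian norm at most $\eta$. Taylor's formula gives $2(g(z)-g(x))\le|\nabla g(x)|^2+(1+\eta)|z-x|^2$. Since $g\le0$ and $\iota$ is injective, $\sum_Xg(\iota(x))\ge\sum_Yg$. Hence

$$(1+\eta)\sum_X|\iota(x)-x|^2\ge G(g):=2\int g\,d(Y-X)-\sum_X|\nabla g|^2. \tag{8}$$

To construct $g$, put $a=\ell^\eta$, $b=\ell^{1-\eta}$ and $B'=[\eta\ell,(1-\eta)\ell]^2$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

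$$\kappa(z)=\frac1{2\pi}\int_a^b\vartheta(|z|/t)\,\frac{dt}t,\qquad f(z)=\int_{B'}\kappa(z-z')\,d(Y-X)(z').$$

The kernel $\kappa$ vanishes for $|z|\ge b$, and $0\le\kappa\le\kappa(0)=\frac1{2\pi}\log\frac ba$. Moreover,

$$|\nabla\kappa(z)|=\frac{\vartheta(|z|/b)-\vartheta(|z|/a)}{2\pi|z|},\qquad|\nabla^j\kappa(z)|\le C(a+|z|)^{-j}\quad(j=1,2,3).$$

In particular, $\int|\nabla\kappa|^2\le\frac1{2\pi}\log\frac{2b}a$. The Mecke formula and $\nabla\kappa(0)=0$ give

$$\mathbb EG(f)=4|B'|\kappa(0)-2|B'|\int|\nabla\kappa|^2\ge(1-2\eta)^3\pi^{-1}\ell^2\log\ell-\ell^2 .$$

Let $N$ be the largest number of points of $X\cup Y$ in a unit lattice square, so that $\|N\|_p\le C_p\log\ell$. Given $X\cup Y$, the signs of the points in $Y-X$ are independent and symmetric. By Khintchine's inequality, the conditional $L^p$ norms of $f(z)$, of $\nabla f(z)$, and of $\nabla^jf(z)$ for $j=2,3$, are at most

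$$C_p\sqrt N\,b\log\ell,\qquad C_p\sqrt{N\log\ell},\qquad C_p\sqrt N/a,$$

respectively. By the embedding $W^{1,p}\subset L^\infty$ on unit squares, passing to the supremum over $B$ costs a factor $C_p\ell^{2/p}$.

Cut $B$ into squares of side between $b$ and $2b$. The contribution of each square to $G(f)$ depends only on the points within $b$ of it. By Khintchine's inequality for linear and quadratic forms, its conditional $L^p$ norm is at most $C_pN^2b^2\log\ell$. So (F3) gives $\|G(f)-\mathbb EG(f)\|_p\le C_p\ell^{2-\eta}\log^3\ell$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $B$, equal to $1$ within $\eta\ell/2$ of $B'$, and with $|\nabla^j\chi|\le C_\eta\ell^{-j}$ for $j=1,2$. Take $p$ large. With probability at least $1-\ell^{-M}$, all of the following hold:

$$\sup|f|\le\ell^{1-\eta/2},\qquad\sup|\nabla^2f|\le\eta/2,\qquad G(f)\ge\mathbb EG(f)-\ell^2,$$

$$\Big|\int\chi\,d(Y-X)\Big|\le\ell^{1+\eta/4},\qquad|X|\le2\ell^2 .$$

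Then $g=f-\ell^{1-\eta/2}\chi$ is admissible in (8). Since $\nabla f$ and $\nabla\chi$ have disjoint supports, $G(g)\ge G(f)-o(\ell^2)$. Finally, $(1-2\eta)^3/(1+\eta)\ge1-7\eta$. ∎

A pairing can choose where to send each square, so we must control all such choices at once. Work on the event of Lemma 4. For a given pairing, call $B\in\mathcal G$ *cheap* if $V_B\le(1-9\eta)\pi^{-1}\ell^2\log\ell$.

**Claim.** *Whp, every $\sigma$ with $\mathcal E(\sigma)\le\bar w\,mk\log k$ has fewer than $\eta n^2$ cheap squares.*

*Proof.* Suppose that some such $\sigma$ has at least $\eta n^2$ cheap squares. Round each $\bar u_B$ to a nearest point $a_B\in\mathbb Z^2$.

*There are few fields of shifts.* We have $|a_B|\le2L$, and (7) gives

$$\sum_{B\sim B'\text{ in }\mathcal G}|a_B-a_{B'}|^2\le C_\eta n^2\log k\le n^2\ell .$$

The field $(a_B)$ is determined by one value and its increments along a spanning tree of $\mathcal G$. The number of vectors in $\mathbb Z^{2n^2}$ with squared norm at most $n^2\ell$ is at most $e^{n^2}\big(\sum_{j\in\mathbb Z}e^{-j^2/\ell}\big)^{2n^2}\le(C\ell)^{n^2}$. Since $m=n^2\ell^2$, the number of possible pairs $(\mathcal G,(a_B))$ is at most $2^{n^2}\cdot Cm\cdot(C\ell)^{n^2}\le\ell^{2n^2}$.

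*Many target windows are disjoint.* For a cheap square,

$$\sum_{x_i\in B}|u_i-a_B|^2\le V_B+N_B<(1-8\eta)\pi^{-1}\ell^2\log\ell. \tag{9}$$

So at least $\ell^2/2$ of its partners lie within $\ell$ of the window $B+a_B$. Take a maximal family $\mathcal F$ of cheap squares with disjoint windows. Every cheap window meets a window of $\mathcal F$. Hence at least $\eta m/2$ distinct $y$-points lie in a union of at most $49|\mathcal F|$ grid squares. Whp, the squared $y$-counts of all grid squares sum to at most $2n^2\ell^4$. The Cauchy–Schwarz inequality then gives $|\mathcal F|\ge\eta^2n^2/400$.

*Union bound.* By (9), the conclusion of Lemma 5 fails for each $B\in\mathcal F$, when applied to the $x$-points in $B$ and the $y$-points in $B+a_B$ shifted by $-a_B$. Adding $y$-points preserves this failure. For two independent Poisson processes on the plane, and fixed $\mathcal F$ and $(a_B)$, these failures are independent. The probability that such a configuration exists is therefore at most

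$$\ell^{2n^2}\cdot2^{n^2}\cdot\ell^{-M\eta^2n^2/400}\le\ell^{-n^2},$$

once $M$ is large enough. Conditioning both processes to have $m$ points in $Q$ multiplies this by at most $Cm=Cn^2\ell^2$, and the product tends to zero. ∎

To finish, let $w_{BB'}$ be the infimum of the weight between a location in $B$ and a location in $B'$, and put $W_B=\sum_{B'}w_{BB'}N_{B'}$. By (7), $\mathcal E(\sigma)\ge2\sum_BW_BV_B$.

For $B$ at distance at least $r$ from $\partial Q$, the variable $W_B$ has mean at least $(1-C\eta)\bar wk$ and variance $O(k)$. So whp all but $\eta n^2$ squares have $W_B\ge(1-C'\eta)\bar wk$. By the Claim, whp either $\mathcal E^*>\bar w\,mk\log k$, or

$$\mathcal E^*\ge2(1-3\eta)n^2\cdot(1-C'\eta)\bar wk\cdot(1-9\eta)\pi^{-1}\ell^2\log\ell .$$

Since $2\log\ell\sim\log k$, in both cases $\frac{k}{\log k}R_m(\mu)\ge\frac1\pi-C''\eta$. As $\eta$ is arbitrary, this lower bound in probability and the matching upper bound in expectation give convergence in $L^1$. ∎

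## E. Proof of Theorem 4

Let $k$ be constant. By Theorem 2, either $R_m(\mu)$ fails to vanish, or $R_m(\nu)$ vanishes for the uniform law $\nu$ on $[0,1/2]^d$. In both cases the regularizer is not consistent.

Let $k\to\infty$. Theorem 3 shows that $R_m(\nu)\to0$ for every translate of $\mu$. Suppose that $\nu$ is not a translate. Let $\mathsf W$ be the transport distance with cost $\min(1,|x-y|)$ in the original coordinates, and let $\mu+a$ denote the translate of $\mu$ by $a$. The function $a\mapsto\mathsf W(\mu+a,\nu)$ is continuous and positive, and tends to $1$ at infinity. Its infimum $\Delta$ is therefore positive.

Apply Lemma 4 with $\eta\le\Delta/8$, and take an optimal pairing. Identity (7) gives

$$\sum_{B\in\mathcal G}V_B\le\frac{C_\eta\mathcal E^*}{k},\qquad\sum_{B\sim B'\text{ in }\mathcal G}|\bar u_B-\bar u_{B'}|^2\le\frac{C_\eta\mathcal E^*}{k^2}.$$

By the inequality in Lemma 4, there is a vector $a$ such that

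$$\sum_{B\in\mathcal G}\sum_{x_i\in B}|u_i-a|^2\le\frac{C_\eta n^2\mathcal E^*}{k}\le C_\eta'\,mL^2R_m(\nu).$$

At most $2\eta m$ of the $x$-points lie outside the cubes of $\mathcal G$. In the original coordinates, the empirical measures $\hat\mu_m$ and $\hat\nu_m$ therefore satisfy

$$\mathsf W(\hat\mu_m+a/L,\ \hat\nu_m)\le2\eta+\sqrt{C'_\eta R_m(\nu)} .$$

Both empirical measures converge to their laws in $\mathsf W$, so whp the left side is at least $\Delta/2$. Hence $R_m(\nu)\ge\Delta^2/(16C'_\eta)$ whp. ∎
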